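\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cZ}{\mathcal{Z}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{The SYK free energy without disorder:\\ lattices of large degree at every temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Sachdev-Ye-Kitaev (SYK) model has random all-to-all couplings, and the rigorous computations of its free energy rely on averaging over them. We show that this free energy requires neither randomness nor all-to-all interactions.

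Fix an even $q\ge4$. Consider Majorana fermions interacting along the hyperedges of an almost regular $q$-uniform hypergraph whose degree tends to infinity and which has few short cycles, in a sense that allows high-dimensional lattices. We prove that for \emph{every} choice of signs of the couplings, the free energy at every temperature and the ground state energy converge to those of the SYK model. One example is the sum of the products of the Majoranas along the axis-parallel lines of a $q\times\cdots\times q$ grid of growing dimension. The proof combines (a) a deterministic operator norm bound which removes all diagrams except trees and (b) a real-time cavity method, followed by two interpolations.
\end{abstract}

\tableofcontents

\section{Introduction}
The SYK model~\cite{SY,Kitaev} couples every $q$-tuple of $n$ Majorana fermions with an independent random coefficient. Physics methods predict that its thermodynamics is governed by the Schwinger-Dyson equation, whose low temperature behavior connects the model to black holes and strange metals~\cite{MS}.

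Rigorous results on the free energy are recent. Gamarnik, Pernice, Schmidhuber and Zlokapa~\cite{GPSZ} computed its limit at high temperature. They showed that the disorder average is dominated by hypertrees in which each hyperedge is used twice. He~\cite{He} then identified the limit with the Schwinger-Dyson value at every temperature and obtained the ground state energy. Basu, Kothari and Midha~\cite{BKM} found the ground state energy for large $q$. By the universality theorem of Anschuetz, Gamarnik and Kiani~\cite{AGK}, the couplings may also be placed on a sparse random hypergraph of growing degree, a model studied in~\cite{XSSS}. All of these arguments use independent couplings.

Whether the randomness matters is an old question, since a black hole should be described by one Hamiltonian and not by an ensemble. Witten~\cite{Witten} proposed tensor models as a substitute without disorder, see also~\cite{Gurau,KT}. Biggs, Lin and Maldacena~\cite{BLM} recently proposed another model. In these works the agreement with SYK rests on the dominance of melonic diagrams at each order of perturbation theory. Such dominance does not determine the free energy at low temperature, where a phase invisible to perturbation theory could take over. The most naive choice, equal couplings on all $q$-tuples, gives an integrable model~\cite{OK}. The authors of~\cite{GPSZ} point to~\cite{BLM}, and close by asking whether a cavity method can give the free energy of SYK models on lattices.

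\subsubsection*{The main result and the proof technique}
We treat both questions in the limit of large degree. Theorem~\ref{thm:main} gives a counting condition on a hypergraph under which \emph{every} assignment of couplings $\pm1$ has the SYK free energy, at every temperature. The condition holds for hypergraphs of large girth, for high-dimensional lattices, and for certain translation invariant chains. To our knowledge these are the first explicit Hamiltonians proved to have the SYK free energy and ground state energy. For random signs we deduce the same free energy on every regular hypergraph with small codegrees. This covers long-range lattice models in any fixed dimension, and also the SYK model itself.

The proof has three parts.

\emph{Trees dominate without averaging.} In~\cite{GPSZ} the disorder forces each hyperedge to appear an even number of times. We have no such cancellation. Instead we use anticommutation to show that a connected diagram, averaged over its root, has vanishing \emph{operator norm} unless it is a hypertree with multiplicities at most two. Hyperedges of multiplicity one now survive, and they carry the dependence on the state.

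\emph{Cavity equations at all temperatures.} We expand in real time instead of in $\beta$. The tree structure implies that the field acting on a node has anticommutators which behave like classical variables. Analyticity extends this from short times to all times, and the KMS condition turns it into a Schwinger-Dyson equation. The cavity picture is that of dynamical mean-field theory~\cite{GKKR}. Using equilibrium conditions together with central variables goes back to Fannes, Spohn and Verbeure~\cite{FSV}.

\emph{Excluding spatial order.} The equation so obtained allows the propagator to vary from node to node, and we do not know that its solution is unique. We therefore bound the free energy from both sides. For the upper bound we gradually hand over the hyperedges of each node to many weakly coupled copies of it. As in Guerra's interpolation~\cite{Guerra}, the remainder has a sign. For the lower bound we attach weak probes to the nodes. If spatial order appeared, probes adapted to it would raise the free energy above the upper bound. Auxiliary Majoranas serve as probes also in~\cite{He}. We adapt them by measuring a few at random, a form of the pinning method~\cite{Montanari,BH}. Playing convexity against a one-sided bound is in the spirit of~\cite{CMX}.

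Section~\ref{sec:main} states the results. Sections~\ref{sec:proof} and~\ref{sec:loose} prove them, and Section~\ref{sec:open} lists what remains open.

\subsubsection*{Notations and conventions}
The normalized trace is $\tr$. We may add an idle Majorana whenever their number is odd. A \emph{walk} of length $\ell$ in a hypergraph is a sequence $x_0,I_1,x_1,\ldots,I_\ell,x_\ell$ in which $x_{j-1}\ne x_j$ both lie in the hyperedge $I_j$. A \emph{path} is a walk with distinct nodes and distinct hyperedges. A \emph{cycle} is a walk with $\ell\ge2$ and $x_0=x_\ell$ whose hyperedges and nodes $x_1,\ldots,x_\ell$ are distinct. In a multi-hypergraph, parallel copies count as distinct hyperedges. A \emph{hypertree} is a connected hypergraph with no cycle. The \emph{codegree} of two nodes is the number of hyperedges containing both.

A \emph{flag} $f=(y_1,\ldots,y_q)$ is a hyperedge with an ordering of its nodes, and $\avg$ is the uniform average over flags. Sums over $\omega$ run over $\pi,3\pi,5\pi,\ldots$.

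\section{Main result. Free energy limit}\label{sec:main}
Fix an even $q\ge4$. Let $\psi_1,\ldots,\psi_n$ be self-adjoint with $\{\psi_x,\psi_y\}=\delta_{xy}$. For $I=\{x_1<\cdots<x_q\}$ put $\psi_I=i^{q/2}\psi_{x_1}\cdots\psi_{x_q}$.

Consider a sequence of simple $q$-uniform hypergraphs $\cH_n$ on $n$ nodes, with $n\to\infty$ along any subsequence, and numbers $d=d(n)\to\infty$. We call the sequence \emph{thin} if
\begin{enumerate}
\item[(T1)] all degrees are at most $d$, and the average degree is $(1-o(1))d$;
\item[(T2)] for every $\ell\ge1$ there is $C_\ell$ such that, for all large $n$, any two distinct nodes are joined by at most $C_\ell\, d^{(\ell-1)/2}$ walks of length $\ell$.
\end{enumerate}
The exponent in (T2) is the one which holds on the infinite $d$-regular hypertree. Given arbitrary signs $J_I\in\{\pm1\}$, define
\begin{equation}\label{eq:H}
H_n=\frac1{\sqrt d}\sum_{I\in\cH_n}J_I\psi_I .
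\end{equation}
For the complete hypergraph with random signs this is, up to a factor $1+o(1)$, the SYK Hamiltonian of~\cite{GPSZ}.

We now describe the limit. The \emph{kernel} of a finite symmetric measure $\mu$ on $\R$, and its transform, are
\[
F(\tau)=\int\frac{e^{-\tau\epsilon}}{1+e^{-\epsilon}}\,\mu(d\epsilon),\qquad
\hat F(\omega)=\int_0^1F(\tau)\sin(\omega\tau)\,d\tau=\int\frac{\omega}{\omega^2+\epsilon^2}\,\mu(d\epsilon),
\]
where $\tau\in[0,1]$. We call $\mu(\R)$ the \emph{mass} of $F$, so that $0\le\hat F\le\mu(\R)/\omega$. Products of kernels are kernels, as one sees by convolving the measures $\mu/(1+e^{-\epsilon})$. For kernels and their differences put
\[
(F,F')=\sum_\omega\hat F(\omega)\hat F'(\omega)=\frac12\int_0^1F(\tau)F'(\tau)\,d\tau .
\]
Define
\begin{equation}\label{eq:S}
\cS_\beta(G)=\sum_\omega\Big(\omega\hat G-1-\log(\omega\hat G)\Big)+\frac{\beta^2}{2q}\int_0^1G^q,
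\qquad p_q(\beta)=\inf_G\cS_\beta(G),
\end{equation}
where $G$ ranges over kernels of mass one.

\begin{proposition}[Schwinger-Dyson equation]\label{prop:SD}
For every kernel $\Sigma$ there is a kernel $G[\Sigma]$ of mass one with transform $1/(\omega+\hat\Sigma)$. For every $\beta$ and every kernel $\Delta$, the equation $G=G[\Delta+\beta^2G^{q-1}]$ has a unique solution, and this solution minimizes $\cS_\beta(G)+(\Delta,G)$.
\end{proposition}

The proof is in Section~\ref{sec:loose}. For $\Delta=0$ this is the equation of~\cite{MS}, and existence and uniqueness are in~\cite[Lemma 2.4]{He}.

\begin{theorem}\label{thm:main}
Let $q\ge4$ be even and let $(\cH_n)$ be thin. For every choice of signs and every $\beta\in\R$,
\[
\lim_n\frac1n\log\tr e^{\beta H_n}=p_q(\beta).
\]
Moreover $e_q=\lim_{\beta\to\infty}p_q(\beta)/\beta$ exists, $\lambda_{\max}(H_n)/n\to e_q$ and $\lambda_{\min}(H_n)/n\to-e_q$.
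\end{theorem}

Some condition beyond (T1) is needed. Group the nodes in pairs and let every hyperedge be a union of $q/2$ pairs. Then all terms commute, and for suitable signs $\lambda_{\max}$ has order $n\sqrt d$.

\begin{corollary}[Explicit models]\label{cor:explicit}
The conclusions of Theorem~\ref{thm:main} hold as $D\to\infty$, for every choice of signs, in each of the following cases.
\begin{enumerate}
\item[(a)] The nodes are $\{1,\ldots,q\}^D$, the hyperedges are the axis-parallel lines, and $d=D$.
\item[(b)] The nodes are $(\Z/L\Z)^D$ with any $L=L(D)>q$, the hyperedges are the axis-parallel segments of $q$ consecutive nodes, and $d=qD$.
\item[(c)] The nodes are $\Z/n\Z$ with any $n\ge D^D$, the hyperedges are the $q$-term arithmetic progressions with difference in $\{1,D,\ldots,D^{D-1}\}$, and $d=qD$.
\item[(d)] The hypergraph satisfies (T1) with $d=D$, and the length of its shortest cycle tends to infinity.
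\end{enumerate}
\end{corollary}

For $q=4$, case (b) includes
\[
H=\frac1{\sqrt{4D}}\sum_x\sum_{j=1}^D\psi_x\,\psi_{x+e_j}\,\psi_{x+2e_j}\,\psi_{x+3e_j},
\]
the $D$-dimensional version of the strongly interacting Majorana chain of~\cite{RZFA}. Since $L$ in (b) and $n$ in (c) are arbitrary, the infinite volume limit may be taken first. In particular, translation invariant chains of finite range approximate the SYK free energy to any accuracy.

\begin{corollary}[Random signs]\label{cor:random}
Let $q\ge4$ be even. Let $\cH_n$ be any $d$-regular simple $q$-uniform hypergraphs with maximal codegree $o(d)$, and let the $J_I$ be independent uniform signs. Then $\frac1n\E\log\tr e^{\beta H_n}\to p_q(\beta)$ for every $\beta$.
\end{corollary}

The complete hypergraph is allowed here, so $p_q(\beta)/\beta$ is indeed the SYK free energy. This case recovers the quenched limit in~\cite[Theorem 1.1(i)]{He}. Also $e_q$ is the SYK ground state energy, and~\cite{He} quotes $e_4=0.04063\ldots$. Both corollaries are proved in Section~\ref{sec:loose}.

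\section{Proof of the main result Theorem~\ref{thm:main}}\label{sec:proof}

\subsection{The enlarged model and its diagrams}
The interpolations need a larger class of Hamiltonians on the same thin sequence. In an \emph{enlarged model} each node $x$ carries a fixed number $N$ of Majoranas $\psi_{x,\alpha}$. Write $\psi_x(u)=\sum_\alpha u_\alpha\psi_{x,\alpha}$. The Hamiltonian is
\begin{equation}\label{eq:enlarged}
H=\frac i2\sum_x\sum_{\alpha,\alpha'}(B_x)_{\alpha\alpha'}\psi_{x,\alpha}\psi_{x,\alpha'}
+\frac{\lambda}{\sqrt d}\sum_{I\in\cH_n}J_I\,i^{q/2}\prod_{x\in I}\psi_x(u_{I,x}).
\end{equation}
Here $\lambda\ge0$ is fixed, the $B_x$ are uniformly bounded real antisymmetric matrices, and the $u_{I,x}\in\R^N$ are unit vectors. We write $\langle\cdot\rangle$ for the Gibbs state proportional to $e^{-H}$. Since the signs are arbitrary, $-\beta H_n$ is of this form with $N=1$ and $\lambda=|\beta|$. From now on $\beta>0$.

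For $x\in I$, write the term of $I$ as $\lambda d^{-1/2}\,i\psi_x(u_{I,x})\Psi_{I,x}$. Then $\Psi_{I,x}$ is self-adjoint, and it equals the product of the other $q-1$ factors up to a phase.

A \emph{diagram} consists of the following data.
\begin{itemize}
\item A fixed finite connected $q$-uniform multi-hypergraph $\cG=(V,E)$, with ordered vertices and a root. A single vertex is allowed.
\item For every $v\in V$ and every node $y$, a polynomial $O_v(y)$ in the Majoranas at $y$, of norm at most one. Its parity is that of $\deg v$, except at the root, where it may have either fixed parity.
\item For every $e\in E$, a scalar function $c_e$ of the images of the vertices of $e$, with $|c_e|\le1$.
\end{itemize}
Its value at the node $x$ is
\begin{equation}\label{eq:diagram}
X_x=d^{-|E|/2}\sum_{\iota}\ \prod_{e\in E}c_e(\iota)\prod_{v\in V}O_v(\iota(v)).
\end{equation}
The sum is over \emph{embeddings}: injective maps from $V$ to the nodes which send the root to $x$ and each edge onto a hyperedge of $\cH_n$. If the root also obeys the parity rule, we call the diagram \emph{closed}. In that case $\sum_xX_x$ does not depend on which vertex is the root.

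A product $X_xY_x$ is a finite linear combination of diagrams. To see this, split the pairs of embeddings according to which vertices have the same image. Each pattern glues the two multi-hypergraphs, keeping all edges of both. Degrees and parities add, and reordering the operators gives a sign that depends only on the pattern. In the same way $[H,X_x]$ is a finite linear combination of diagrams, since a term of $H$ disjoint from an embedding commutes with it.

\subsection{Contribution from non-trees}
Call a diagram \emph{bad} unless $\cG$ is a hypertree whose edges have multiplicity one or two. Gluing a bad diagram to any other diagram gives a bad diagram.

\begin{lemma}\label{lem:diagram}
The following bounds hold with constants depending only on $\cG$ and the $C_\ell$.
\begin{enumerate}
\item[(a)] Every diagram satisfies $\max_x\|X_x\|=O(1)$.
\item[(b)] Suppose the root lies in a connected sub-hypergraph $\cC$ of $\cG$, each edge of which lies on a cycle of $\cC$. Suppose two distinct vertices of $\cC$ are joined by a path that uses no edge of $\cC$. Then $\max_x\|X_x\|=O(d^{-1/2})$.
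\item[(c)] Every bad closed diagram satisfies $\|\frac1n\sum_xX_x\|=O(d^{-1/4})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call an edge of $\cG$ \emph{cyclic} if it lies on a cycle. Equivalently, two of its vertices stay connected after it is deleted. The \emph{core} is the connected component of the root formed by the cyclic edges. Any other edge that meets the core does so in exactly one vertex. Such an edge, together with everything beyond it, is a \emph{branch}. Distinct branches share at most their vertex of attachment.

\emph{Counting the core.} We claim that a core with $k$ edges has $O(d^{k/2})$ embeddings with a given root. We place its edges in groups. By (T2), a path of $\ell$ unplaced edges between two distinct placed vertices can be placed in $O(d^{(\ell-1)/2})$ ways.

Take an unplaced core edge $e$ with a placed vertex, and a cycle through $e$. If all other edges of the cycle are placed, then $e$ is such a path with $\ell=1$. Otherwise place $e$, in $O(d)$ ways, and then a maximal run of unplaced edges of the cycle. This run joins two distinct placed vertices. In both cases $j$ new edges cost $O(d^{j/2})$, which proves the claim.

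In the situation of (b), place $\cC$ first in this manner, then the given path, then the rest of the core. The path gains a factor $d^{-1/2}$.

\emph{Reduction to branches.} Give each node an independent uniform color in $V$, and keep only the embeddings for which every $\iota(v)$ has color $v$. Then $X_x$ is $|V|^{|V|}$ times the expectation of the restricted sum. The restriction can be absorbed into the operators $O_v$, and it makes injectivity automatic. Hence, for a fixed embedding of the core, the restricted sum factorizes over the branches up to a sign. Each factor is the value $Y$ of a diagram consisting of one branch, rooted at its vertex of attachment, with the identity at the root. So (a) and (b) follow once $\|Y\|=O(1)$.

\emph{Branches.} We use induction on the number of edges. The degrees of the non-root vertices of a branch have an odd sum, so each term of $Y$ is odd. We have $\|Y\|^2\le\|\{Y,Y^*\}\|$, and two terms whose embeddings meet only at the root anticommute. Thus $\{Y,Y^*\}$ is a combination of diagrams obtained by gluing two copies of the branch at the root and at one or more further vertices.

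Let $w$ be a shared vertex other than the root. Each copy contains a path from the root to $w$, and all edges of these two paths are cyclic in the glued diagram. So its core contains every shared vertex and both edges at the root. Each of its branches therefore lies within one copy and has fewer edges than the original branch. The induction hypothesis and the previous two steps give $\|\{Y,Y^*\}\|=O(1)$. This proves (a) and (b).

\emph{Proof of (c).} If some edge has multiplicity at least three, move the root into it and apply (b), with $\cC$ consisting of two of its copies. Otherwise the underlying simple hypergraph has a cycle. Let $\cC$ consist of one copy of each edge of a shortest such cycle.

Some vertex $v$ lies in exactly one edge of $\cC$. For a cycle of length two this holds because the two edges are different sets. For a longer cycle, minimality leaves $q-2>0$ such vertices in each edge. Move the root to $v$. If two vertices of $\cC$ are joined by a path outside $\cC$, then (b) applies.

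If not, the rest of $\cG$ consists of disjoint pieces, one hanging from each vertex of $\cC$. After coloring we have $X_x=\pm X'_xY_x$. Here $X'$ is the piece at $v$, including $O_v$, and it is bounded by (a). The diagram $Y$ is all the rest. It is odd and has the identity at its root. As before, $\{Y,Y^*\}$ involves only gluings with a shared vertex other than $v$.

Let $\cC'$ be the cycle in the second copy. If $\cC$ and $\cC'$ share a vertex other than $v$, apply (b) to $\cC$ and a path in $\cC'$. Otherwise the hanging pieces contain a path from $\cC\setminus\{v\}$ to $\cC'\setminus\{v\}$, and (b) applies to $\cC\cup\cC'$. Hence $\|Y_x\|^2=O(d^{-1/2})$.
\end{proof}

\subsection{Contribution from trees}
Fix a sequence of enlarged models. Until the end of Section~\ref{sec:proof}, $\lim$ denotes the limit along an arbitrary free ultrafilter. An upper bound valid for every ultrafilter is a bound on the limit superior. For a flag $f$ with hyperedge $I$, write $u_a=u_{I,y_a}$ and $\Psi=\Psi_{I,y_1}$.

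\begin{proposition}[Cavity equations]\label{prop:cavity}
There is a probability space on which each uniformly bounded sequence of functions of the flag is represented by a random variable. The representation respects sums and products, and $\E=\lim\avg$. There is a $\sigma$-algebra $\cF$ such that $\E[\,\cdot\mid\cF]$ acts on these variables by averaging over the flags with the same first node. Finally, there are exchangeable random real $N\times N$ matrix functions $\hat G_1(\omega),\ldots,\hat G_q(\omega)$ with the following properties.
\begin{enumerate}
\item[(i)] For every unit vector $u$, the function $u^T\hat G_au$ is the transform of a kernel of mass one. Let $g_a$ be this kernel for $u=u_a$, and put $\Theta=g_2\cdots g_q$. Then
\begin{equation}\label{eq:dyson}
\hat G_1=\Big(\omega-B_{y_1}+\lambda^2\,\E\big[u_1u_1^T\hat\Theta\mid\cF\big]\Big)^{-1}.
\end{equation}
\item[(ii)] For $k\le q$, indices $\alpha_a\ne\alpha_a'$, and a bounded function $c$ of the flag,
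\[
\lim\avg\ c\,\Big\langle\prod_{a\le k}i\psi_{y_a,\alpha_a}\psi_{y_a,\alpha'_a}\Big\rangle
=\E\Big[c\prod_{a\le k}\sum_\omega(\hat G_a^T-\hat G_a)_{\alpha_a\alpha'_a}\Big].
\]
\item[(iii)] For bounded vectors $v=v_{I,y_1}\in\R^N$,
\[
\lim\sqrt d\,\avg\langle i\psi_{y_1}(v)\Psi\rangle=-\lambda\,\E\sum_\omega v^T(\hat G_1+\hat G_1^T)u_1\,\hat\Theta .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Step 1. The limit algebra.}
Put $\partial X=i[H,X]$ and $X(t)=e^{itH}Xe^{-itH}$. Consider families of operators $X=(X_{n,f})$, indexed by $n$ and the flags, such that $\sup_{n,f}\|\partial^kX_{n,f}\|<\infty$ for all $k\ge0$. Their closure in the supremum norm is a $C^*$-algebra with a strongly continuous time evolution. By Lemma~\ref{lem:diagram}(a) it contains $X_{y_a}$ for every diagram $X$.

The state $\varphi(X)=\lim\avg\langle X_f\rangle$ inherits the KMS condition from the Gibbs states. The GNS vector of a KMS state is separating~\cite[Corollary 5.3.9]{BR}. So $\varphi$ is faithful on the image $\cM$ of the GNS representation. From now on we work in $\cM$, where $\varphi(X^*X)=0$ implies $X=0$. We use the KMS condition in its spectral form. For $X,Y\in\cM$ there is a finite complex measure $\nu$, positive when $Y=X^*$, such that
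\begin{equation}\label{eq:KMS}
\varphi(X(t)Y)=\int e^{-it\epsilon}\nu(d\epsilon),\qquad
\varphi(YX(t))=\int e^{-it\epsilon}e^{-\epsilon}\nu(d\epsilon).
\end{equation}

For diagrams $X,Y$ and $a\neq b$, the following vanish in $\cM$:
\begin{enumerate}
\item[(N1)] $X_{y_a}$, if $X$ is bad;
\item[(N2)] the anticommutator of $X_{y_a}$ and $Y_{y_b}$ if both are odd, and their commutator otherwise;
\item[(N3)] the part of $X_{y_a}$ coming from embeddings that pass through $y_b$.
\end{enumerate}
For (N1), apply Lemma~\ref{lem:diagram}(c) to $X^*X$. In (N2) and (N3), every term of the family $W$ in question contains a path from $y_a$ to $y_b$. Write $\frac1{nd}\sum_fW_f^*W_f$ in terms of closed diagrams by adding two copies of the hyperedge of $f$, which account for the factor $1/d$. Together with the path, these copies create either a multiplicity of at least three or a cycle in the underlying simple hypergraph. So Lemma~\ref{lem:diagram}(c) applies again.

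Let $\mathsf AX$ be the average of $X$ over the flags with the same first node. By (T1), $\deg(y_1)/d=1$ in $\cM$, so we may normalize this average using $d$ in place of the degree. We have $\varphi(W\,\mathsf AX\,W')=\varphi(WXW')$ whenever $W$ and $W'$ depend on the flag only through $y_1$. For $X\ge0$ and $W=\mathsf AX$ this gives $\varphi(W^{2k+1})\le\|X\|_{\cM}\,\varphi(W^{2k})$. By faithfulness $\|\mathsf AX\|_\cM\le\|X\|_\cM$. Also $(\mathsf AX)^*\mathsf AX\le\mathsf A(X^*X)$, so $\mathsf A$ is well defined on $\cM$.

\smallskip\noindent
\textbf{Step 2. The anticommutators are classical.}
Write $x=y_1$ and $\psi_\alpha=\psi_{x,\alpha}$. Let $\partial'$ be the analogue of $\partial$ for the Hamiltonian in which all terms involving $x$ are deleted. For a bounded real function $c(I,x)$ define the cavity fields and their anticommutators by
\[
\eta_c=\frac1{\sqrt d}\sum_{I\ni x}c(I,x)\Psi_{I,x},\qquad
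\eta_c^{[k]}=\partial'^{\,k}\eta_c,\qquad
\sigma^{jk}_{cc'}=\{\eta_c^{[j]},\eta_{c'}^{[k]}\}.
\]
An index $\alpha$ in place of $c$ stands for $c=\lambda(u_{I,x})_\alpha$. The hyperedges at $x$ contribute $i\sum_\alpha\psi_\alpha\eta_\alpha$ to $H$. Therefore
\begin{equation}\label{eq:eom}
\partial\psi_\alpha=(B_x\psi)_\alpha+\eta_\alpha,\qquad
\partial\eta_c^{[k]}=\eta_c^{[k+1]}-\sum_\alpha\sigma^{k0}_{c\alpha}\psi_\alpha .
\end{equation}

Each $\eta^{[k]}_c$ is a combination of odd diagrams whose root has degree one and carries the identity. Two terms contribute to $\sigma^{jk}_{cc'}$ only if they share a node other than $x$. If their hyperedges at $x$ differ, the glued diagram is bad. So (N1) leaves the terms with equal hyperedges at $x$, and (N3) lets us replace $\partial'$ by $\partial$ in them:
\begin{equation}\label{eq:sigma}
\sigma^{jk}_{cc'}=\mathsf A\big(cc'\{\partial^j\Psi,\partial^k\Psi\}\big).
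\end{equation}

In a diagram of $[\sigma^{jk}_{cc'},\eta_{c''}^{[l]}]$ there are three edges at the root, and they are connected to each other away from the root. Such a diagram is bad. Hence each $\sigma$ commutes with all $\psi_\alpha$ and $\eta_c^{[l]}$. By (N2) it also commutes with the corresponding operators at $y_2,\ldots,y_q$.

It follows that $\partial\sigma^{jk}=\sigma^{j+1,k}+\sigma^{j,k+1}$ commutes with $\sigma^{jk}$. Apply \eqref{eq:KMS} with $X=Y=\sigma^{jk}$ and differentiate the difference of the two formulas at $t=0$. This gives $\int\epsilon(1-e^{-\epsilon})\nu(d\epsilon)=0$. So $\nu$ is concentrated at zero, and $\partial\sigma^{jk}=0$.

Let $\cZ_a$ be the $C^*$-algebra generated by the $\sigma$'s at $y_a$ and the bounded scalar functions of $y_a$. Let $\cZ$ be generated by all $\cZ_a$ and all bounded scalar functions of the flag. Then $\cZ$ is commutative and is fixed pointwise by the time evolution. Its spectrum, with the measure given by $\varphi$, is our probability space. We let $\cF$ be generated by $\cZ_1$. The stated property of $\E[\,\cdot\mid\cF]$ follows from that of $\mathsf A$.

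\smallskip\noindent
\textbf{Step 3. Analyticity in time.}
Iterating \eqref{eq:eom} gives
\begin{equation}\label{eq:iterate}
\partial^k\eta_c=\eta_c^{[k]}-\sum_{j<k}\sum_\alpha\sigma^{j0}_{c\alpha}\,\partial^{k-1-j}\psi_\alpha .
\end{equation}
Consider the formal series $\Phi(t)=\sum_k\max_\alpha\|\partial^k\psi_\alpha\|_\cM\,t^k/k!$. By symmetry it is the same at every $y_a$. From \eqref{eq:sigma} we get
\[
\|\eta_c^{[k]}\|^2=\tfrac12\|\sigma^{kk}_{cc}\|\le\sup|c|^2\,\|\partial^k\Psi\|^2 .
\]
By the Leibniz rule, $\sum_k\|\eta_c^{[k]}\|t^k/k!$ is thus bounded coefficientwise by $C\Phi^{q-1}$. Also $\|\sigma^{j0}_{c\alpha}\|\le C\|\eta_c^{[j]}\|$. Now \eqref{eq:eom} and \eqref{eq:iterate} show that $\Phi'$ is bounded coefficientwise by $C(\Phi+\Phi^{q-1}+t\Phi^q)$. The corresponding differential equation has a solution analytic at zero, which dominates $\Phi$ by induction on the coefficients. So $\Phi$ has a positive radius of convergence.

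The time evolution is isometric. Hence $\psi_\alpha(t)$ and $\eta_c(t)$ extend to bounded analytic functions on a strip around $\R$. Let $\cV_a$ be the closed span of the $\psi_\alpha$ and $\eta_c^{[k]}$ at $y_a$, with coefficients in $\cZ_a$. By \eqref{eq:eom} and \eqref{eq:iterate}, $\psi_\alpha(t)$ and $\eta_c(t)$ lie in $\cV_1$ for small $t$. By analyticity they do so for all $t$. Anticommutators of elements of $\cV_a$ lie in $\cZ_a$, and by (N2) the spaces $\cV_a$ and $\cV_b$ anticommute for $a\ne b$.

\smallskip\noindent
\textbf{Step 4. Factorization.}
Let $X,Y$ range over the $\psi_\alpha$ and $\eta_c$ at $y_a$. At each point of the probability space, $\{X(t),Y(t')\}$ is a real positive definite matrix function of $t-t'$. Bochner's theorem gives
\[
\{X(t),Y\}=\int e^{-it\epsilon}\rho_{XY}(d\epsilon),
\]
and by Step 3 these measures have uniformly bounded exponential moments.

Suppose $W\in\cM$ commutes with $\cV_a$. Apply \eqref{eq:KMS} to $X$ and $WY$, and add the two formulas. By uniqueness of Fourier transforms, $(1+e^{-\epsilon})\nu(d\epsilon)=\varphi(W\rho_{XY}(d\epsilon))$. Thus
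\begin{equation}\label{eq:factor}
\varphi\big(WX(t)Y\big)=\varphi\Big(W\int\frac{e^{-it\epsilon}}{1+e^{-\epsilon}}\rho_{XY}(d\epsilon)\Big).
\end{equation}
We may take for $W$ any product of elements of $\cZ$ and of such bilinears at the other nodes of the flag. So \eqref{eq:factor} can be applied at one node after another.

Put $\hat\rho_{XY}(\omega)=\int\rho_{XY}(d\epsilon)/(\omega+i\epsilon)$. For $\omega>0$ this is the Laplace transform of $\{X(t),Y\}$. Moreover $\hat\rho_{XY}(-\omega)=-\hat\rho_{YX}(\omega)$. Define $\hat G_a$ as the matrix $\hat\rho$ of the Majoranas at $y_a$. Exchangeability follows from the symmetry of $\avg$. The first claim of (i) holds because $\rho_{\psi(u)\psi(u)}$ is a symmetric probability measure.

Now use $(1+e^{-\epsilon})^{-1}=\frac12+\sum_\omega 2\epsilon/(\omega^2+\epsilon^2)$. When $\{X,Y\}=0$ it gives
\begin{equation}\label{eq:equal}
i\int\frac{\rho_{XY}(d\epsilon)}{1+e^{-\epsilon}}=-\sum_\omega\big(\hat\rho_{XY}(\omega)+\hat\rho_{XY}(-\omega)\big).
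\end{equation}
Together with \eqref{eq:factor} this proves (ii).

\smallskip\noindent
\textbf{Step 5. The equations.}
Put $\gamma_a=\psi_{y_a}(u_a)$. Since different $\cV_a$ anticommute, $\Psi(t)\Psi=\prod_{a\ge2}\gamma_a(t)\gamma_a$. Let $\theta$ be the symmetric measure with kernel $\Theta$. Applying \eqref{eq:factor} at times $t$ and $-t$ gives
\[
\varphi\big(Z\{\Psi(t),\Psi\}\big)=\E\Big[Z\int e^{-it\epsilon}\theta(d\epsilon)\Big],\qquad Z\in\cZ .
\]
By \eqref{eq:sigma}, $\sigma^{k0}_{cc'}$ is therefore the $k$-th derivative at zero of the analytic function
\[
\Gamma_{cc'}(t)=\E\Big[cc'\int e^{-it\epsilon}\theta(d\epsilon)\ \Big|\ \cF\Big].
\]

Let $\Gamma$ be the matrix $(\Gamma_{\alpha\alpha'})$ and $\Gamma_c$ the vector $(\Gamma_{\alpha c})$. Put $Q_{\alpha\alpha'}(t)=\{\psi_\alpha(t),\psi_{\alpha'}\}$ and $(Q_c)_\alpha(t)=\{\psi_\alpha(t),\eta_c\}$. With $*$ denoting convolution on $[0,t]$, equations \eqref{eq:eom} and \eqref{eq:iterate} say that
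\[
\dot Q=B_xQ-\Gamma*Q,\qquad \dot Q_c=B_xQ_c-\Gamma*Q_c+\Gamma_c
\]
hold as Taylor series at zero, with $Q(0)=1$ and $Q_c(0)=0$. Both sides are real analytic, so they hold on $\R$.

The Laplace transform of the first equation is \eqref{eq:dyson}. The second gives $\hat\rho_{\psi\eta_c}=\lambda\hat G_1\E[u_1c\,\hat\Theta\mid\cF]$. Using negative times we get the same identity at $-\omega$, where $\hat G_1(-\omega)=-\hat G_1(\omega)^T$ and $\hat\Theta(-\omega)=-\hat\Theta(\omega)$. The left side of (iii) equals $\sum_\alpha\varphi(i\psi_\alpha\eta_c)$ with $c=v_\alpha$. So (iii) follows from \eqref{eq:factor} and \eqref{eq:equal}.
\end{proof}

\subsection{Proof completion}
Let $K_\epsilon$ be the kernel with transform $\omega/(\omega^2+\epsilon^2)$. A \emph{bath} is a finite sum $\Delta=\sum_jw_jK_{\epsilon_j}$ with $w_j\ge0$. To attach it to a Majorana $\psi$ means to add new Majoranas $\chi_j,\chi'_j$ at the same node, together with the terms
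\[
\sum_j\big(i\epsilon_j\chi_j\chi'_j+i\sqrt{w_j}\,\psi\chi_j\big).
\]
The functions $\omega^2/(\omega^2+\epsilon^2)$ are bounded and Lipschitz in $\epsilon$, uniformly in $\omega$. So for every kernel $\Sigma$ and every $\kappa>0$ there is a bath $\Sigma^\circ$ of the same mass with
\begin{equation}\label{eq:approx}
|\hat\Sigma^\circ(\omega)-\hat\Sigma(\omega)|\le\kappa/\omega\quad\text{for all }\omega .
\end{equation}

Eliminating the bath modes from \eqref{eq:dyson} by a Schur complement adds $\hat\Delta$ to the diagonal entry of $\psi$. Let $G$ be the kernel of $\psi$ given by (i). The same elimination gives $\hat G_{\psi\chi_j}=-\hat G_{\chi_j\psi}=\sqrt{w_j}\,\hat G\hat K_{\epsilon_j}$. Hence in (ii),
\begin{equation}\label{eq:probe}
i\psi\chi_j\quad\text{contributes the factor}\quad-2\sqrt{w_j}\,(G,K_{\epsilon_j}).
\end{equation}

Below, all on-site terms come from baths, so $\hat G_1$ is symmetric after the elimination. Suppose that $\lambda$, the vectors $u$, and the weights of a bath $\Delta_x$ attached to $\psi_x$ depend on a parameter $r$. Then \eqref{eq:probe} and (iii) give
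\begin{equation}\label{eq:deriv}
\lim\frac1n\frac{d}{dr}\log\tr e^{-H}
=\E\Big[(G,\dot\Delta_{y_1})+2\lambda^2\sum_\omega\dot u_1^T\hat G_1u_1\,\hat\Theta+\frac{\lambda\dot\lambda}q\int_0^1g_1\cdots g_q\Big].
\end{equation}
In each use of this formula, $r\in(0,1)$ and the derivative at finite $n$ is $O((r(1-r))^{-1/2})$ by Lemma~\ref{lem:diagram}(a). So Fatou's lemma lets us integrate the resulting bounds.

Let $P_n(\lambda,\Delta)$ be $\frac1n\log\tr e^{-H}$ for the model with one interacting Majorana $\psi_x$ per node and a bath $\Delta_x$ attached to it, minus the same quantity for the uncoupled bath modes. Our goal is $P_n(\beta,0)\to p_q(\beta)$. At $\lambda=0$, integrating \eqref{eq:deriv} gives the free fermion formula
\begin{equation}\label{eq:free}
P_n(0,\Delta)=\sum_\omega\log\big(1+\hat\Delta/\omega\big)=\cS_0(G[\Delta])+(\Delta,G[\Delta])
\end{equation}
when all nodes have the same bath $\Delta$.

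\subsubsection{Proof of upper bound}
\begin{proposition}\label{prop:upper}
Let $\lambda\ge0$, let $\Sigma_0$ be a kernel, and let $G_0=G[\Sigma_0]$. Then
\[
P_n(\lambda,\Delta)\le\cS_\lambda(G_0)+\frac1n\sum_x(\Delta_x,G_0)+o(1),
\]
uniformly over baths $\Delta_x$ with bounded mass and with energies in a fixed finite set.
\end{proposition}

Taking $\Delta=0$, and for $G_0$ the minimizer from Proposition~\ref{prop:SD}, gives $\limsup P_n(\beta,0)\le p_q(\beta)$.

\begin{proof}
It suffices to treat an arbitrary sequence of baths. By \eqref{eq:approx} we may assume that $\Sigma_0$ is a bath, since the approximation changes $\hat G_0$ by $O(\kappa\omega^{-3})$.

Fix $m$. At each node add $m$ copies of $\psi_x$, each with its own bath $\Sigma_0$. Let $e_0$ be the coordinate vector of $\psi_x$, and $e_1,\ldots,e_m$ those of the copies. Assign to each hyperedge $I\ni x$ a copy $k(I,x)$, using each copy at most $\lceil d/m\rceil$ times. For $r\in[0,1]$ put
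\[
u_{I,x}=\sqrt r\,e_0+\sqrt{1-r}\,e_{k(I,x)},
\]
and attach the bath $r\Delta_x+(1-r)\Sigma_0$ to $\psi_x$. Let $F_n(r,\lambda)$ be $\frac1n\log\tr e^{-H}$, minus the same quantity for the isolated copies with their baths and the uncoupled bath modes of $\psi_x$. Then $F_n(1,\lambda)=P_n(\lambda,\Delta)$ and $F_n(0,0)=P_n(0,\Sigma_0)$.

Put $T=\lambda^2\E[\Theta\mid\cF]$ and $V=T+\Delta_{y_1}-\Sigma_0$. The matrix $\lambda^2\E[u_1u_1^T\hat\Theta\mid\cF]$ has $(0,0)$ entry $r\hat T$. Its entries $(0,k)$, $(k,0)$ and $(k,k)$ are $O(1/(m\omega))$, and the others vanish. By \eqref{eq:dyson} and the resolvent identity,
\begin{equation}\label{eq:copies}
\hat G_1=\operatorname{diag}(\hat G',\hat G_0,\ldots,\hat G_0)+O(m^{-1/2}\omega^{-3}),
\qquad \hat G'=\frac1{\omega+\hat\Sigma_0+r\hat V},
\end{equation}
in operator norm.

Insert this into \eqref{eq:deriv}. The diagonal part contributes $\hat G'-\hat G_0$ to $2\dot u_1^T\hat G_1u_1$. So, up to an error $O((mr(1-r))^{-1/2})$,
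\begin{align*}
\lim\partial_rF_n&=\E\big[(G',\Delta_{y_1}-\Sigma_0)+(G'-G_0,T)\big]\\
&=\E\big[(G_0,\Delta_{y_1}-\Sigma_0)+(G'-G_0,V)\big].
\end{align*}
The last term equals $-r\sum_\omega\hat G'\hat G_0\hat V^2\le0$. Therefore
\[
F_n(1,\lambda)\le F_n(0,\lambda)+\frac1n\sum_x(G_0,\Delta_x)-(G_0,\Sigma_0)+O(m^{-1/2})+o(1).
\]

At $r=0$, formula \eqref{eq:copies} gives $g_a=G_0+O(m^{-1/2})$ uniformly in $\tau$. Switching on $\lambda$ and using \eqref{eq:deriv} and \eqref{eq:free}, we obtain
\[
F_n(0,\lambda)=\cS_0(G_0)+(\Sigma_0,G_0)+\frac{\lambda^2}{2q}\int_0^1G_0^q+O(m^{-1/2})+o(1).
\]
Combine the last two displays and let $m\to\infty$.
\end{proof}

\subsubsection{Proof of lower bound}
For a difference $R$ of kernels of mass one, put $\|R\|_*^2=\sum_\omega\omega^2\hat R^2$. When this is finite, $R=2\sum_\omega\hat R\sin(\omega\tau)$ and so $\|R\|_\infty\le\|R\|_*$.

\emph{Choice of probes.} For every $\gamma\in(0,1)$ there are energies $\epsilon_1,\ldots,\epsilon_M$ and bounded functions $b_j$ such that, writing $K_j=K_{\epsilon_j}$,
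\begin{equation}\label{eq:finite}
\Big\|R-\sum_{j\le M}(R,K_j)\,b_j\Big\|_\infty\le\gamma\|R\|_*\qquad\text{for all }R.
\end{equation}
Indeed, truncating the sine series far enough costs at most $\frac\gamma2\|R\|_*$. It then suffices to approximate finitely many coordinate vectors of $\ell^2$ by combinations of the $\hat K_\epsilon$. These span a dense subspace. If $(c_\omega)\in\ell^2$ is orthogonal to all of them, then the meromorphic function $\sum_\omega c_\omega\omega/(\omega^2+\epsilon^2)$ vanishes for real $\epsilon$, so all its residues vanish.

We will take $\gamma$ small in terms of $q$ and $\beta$ only. Fix $w\in(0,1/M]$ and put $\Delta^{\rm pr}=w\sum_jK_j$. Let $G_*$ solve
\[
G_*=G[\Delta^{\rm pr}+\Sigma_*],\qquad \Sigma_*=\beta^2G_*^{q-1}.
\]
Let $\Sigma^\circ$ approximate $\Sigma_*$ as in \eqref{eq:approx}. For $s\in[0,1]$, attach $\Delta^s=\Delta^{\rm pr}+(1-s)\Sigma^\circ$ to every node, using separate modes for the two summands. Define the deficit
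\[
\delta_n(s)=\cS_{\sqrt s\beta}(G_*)+(\Delta^s,G_*)-P_n(\sqrt s\beta,\Delta^s).
\]
By \eqref{eq:free}, $\delta_n(0)=O(\kappa)$. By Proposition~\ref{prop:upper}, $\liminf\delta_n(s)\ge0$.

Fix $s\in(0,1)$ and an ultrafilter. Put $\delta=\lim\delta_n(s)$ and $R_a=g_a-G_*$. The next lemma says that correlated deviations from $G_*$ force a deficit.

\begin{lemma}\label{lem:pin}
For $2\le k\le q$ and all $j_1,\ldots,j_k\le M$,
\[
\Big|\E\prod_{a\le k}(R_a,K_{j_a})\Big|\le C\delta,
\]
where $C$ depends only on $q,M,w$.
\end{lemma}

\begin{proof}
Let $\chi_{x,j}$ be the mode of the $j$-th probe at $x$, and put
\[
o_{x,j}=-i\psi_x\chi_{x,j}-2\sqrt w\,(G_*,K_j).
\]
These operators have norm at most one. By (ii) and \eqref{eq:probe},
\begin{equation}\label{eq:moment}
\lim\avg\Big\langle\prod_{a\le k}o_{y_a,j_a}\Big\rangle=(2\sqrt w)^k\,\E\prod_{a\le k}(R_a,K_{j_a}).
\end{equation}
Choose one probe $j(x)$ at every node and write $o_x=o_{x,j(x)}$. The $o_x$ commute, so the Gibbs state gives them a joint law. We write $\mathbf E$ for expectation under this law and under the random sets below. For a set $S$ of nodes put $m^S_x=\mathbf E[o_x\mid(o_y)_{y\in S}]$.

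\emph{Conditional means are small.} Measure $(o_y)_{y\in S}$, and let $\varrho_\xi$ be the state after the outcome $\xi$. The averaged state is obtained by commuting pinchings, one for each $y\in S$. Each pinching is a contraction. It changes $H$ by at most a constant $C_0$ in norm, by Lemma~\ref{lem:diagram}(a). So the mean energy increases by at most $C_0|S|$. Pinching does not decrease entropy, and there are at most $2^{|S|}$ outcomes. So the mean entropy of $\varrho_\xi$ is at least the Gibbs entropy minus $|S|\log2$.

Given $\xi$, change the amplitude of the chosen probe at $x$ from $\sqrt w$ to $\sqrt w+h_x$, where $h_x=4m_x^S$. A negative amplitude is equivalent to a positive one, by changing the signs of the two modes. Bound the resulting free energy from below by the Gibbs variational principle, with trial state $\varrho_\xi$. Bound it from above by Proposition~\ref{prop:upper}, with $G_0=G_*$. The upper bound on $nP_n$ changes by $\sum_x(2\sqrt w\,h_x+h_x^2)(G_*,K_{j(x)})$, and $(G_*,K_j)\le\sum_\omega\omega^{-2}=1/8$. Averaging over $\xi$ gives
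\begin{equation}\label{eq:means}
\frac2n\sum_x\mathbf E(m_x^S)^2
=\frac1n\sum_x\mathbf E\Big[h_xm_x^S-\frac{h_x^2}8\Big]
\le\delta_n(s)+(C_0+1)\frac{|S|}n+o(1),
\end{equation}
uniformly in $S$ and in the choice of probes.

\emph{Sampling.} Fix $p\in(0,1)$, an index $a$, and a set $S_0$. Let $|b_f|\le1$ depend only on the $o_y$ with $y\in S_0$ or $y\in f\setminus\{y_a\}$. Let $S$ be the union of $S_0$ and a random set $S'$ containing each node independently with probability $p$. We claim that
\begin{equation}\label{eq:sample}
\mathbf E\avg\,(o_{y_a}-m^S_{y_a})\,b_f=o(1).
\end{equation}
Multiply $b_f$ by $p^{1-q}\mathbf 1\{f\setminus\{y_a\}\subset S'\}$. The result is determined by $S'$ and $(o_y)_{y\in S}$, so the modified expectation is zero. Now fix the $o_y$ and a node $x$. The multipliers of the flags with $y_a=x$ have mean one. Each is independent of all but $O(1)$ others, since codegrees are bounded by (T2). So the modification changes $d^{-1}\sum_{f:\,y_a=x}b_f$ by $O_p(d^{-1/2})$ in $L^2$. This proves \eqref{eq:sample}.

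Let $|c|\le1$ be a function of the flag. Apply \eqref{eq:sample} first with $a=1$ and $S_0=\emptyset$, obtaining a set $S_1$. Then apply it with $a=2$ and $S_0=S_1$, obtaining $S_2$. This gives
\[
\mathbf E\avg\,c\,o_{y_1}\cdots o_{y_k}=\mathbf E\avg\,c\,m^{S_1}_{y_1}m^{S_2}_{y_2}\,o_{y_3}\cdots o_{y_k}+o(1).
\]
By Cauchy-Schwarz, (T1) and \eqref{eq:means}, the right side is at most $\delta_n(s)+2(C_0+1)p+o(1)$ in absolute value.

Finally take $c=\prod_{a\le k}\mathbf 1\{j(y_a)=j_a\}$ and average over independent uniform choices of the $j(x)$. The left side becomes $M^{-k}\avg\langle\prod_ao_{y_a,j_a}\rangle$. Use \eqref{eq:moment} and let $p\to0$.
\end{proof}

\emph{The deviation is controlled by the deficit.} Subtracting the equation for $G_*$ from \eqref{eq:dyson} gives
\begin{equation}\label{eq:diff}
-\frac{\hat R_1}{\hat g_1\hat G_*}=(1-s)(\hat\Sigma^\circ-\hat\Sigma_*)+s\,\E\big[\beta^2\hat\Theta-\hat\Sigma_*\mid\cF\big].
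\end{equation}
Since $\hat g_1,\hat G_*\le1/\omega$, we have $|\hat R_1|\le\beta^2\omega^{-3}$, and so $\|R_1\|_*\le\beta^2$. Put
\[
Y_k=\E\int_0^1R_1\cdots R_k\,G_*^{q-k}.
\]
Multiply \eqref{eq:diff} by the $\cF$-measurable variable $-\hat R_1$, sum over $\omega$, and take expectations. Expanding $\Theta=\prod_{a\ge2}(G_*+R_a)$ and using exchangeability, we get
\begin{equation}\label{eq:coercive}
\E\|R_1\|_*^2\le C_1\sum_{k=2}^q|Y_k|+C_1\kappa ,
\end{equation}
where $C_1$ depends only on $q$ and $\beta$.

In $Y_k$, replace each $R_a$ by its approximation from \eqref{eq:finite}. Since $k\ge2$ and $\|R_a\|_*\le\beta^2$, the error is at most $C_2\gamma\,\E\|R_1\|_*^2$, where $C_2$ depends only on $q$ and $\beta$. What remains is a finite linear combination of the moments in Lemma~\ref{lem:pin}. Choose $\gamma\le1/(2qC_1C_2)$, so that the errors can be absorbed into the left side of \eqref{eq:coercive}. Then
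\begin{equation}\label{eq:control}
\E\|R_1\|_*^2\le C(\delta+\kappa).
\end{equation}
Here and below $C$ does not depend on $\kappa$, $s$ or the ultrafilter.

\emph{Gronwall's inequality.} By \eqref{eq:deriv},
\begin{align*}
\lim\delta_n'(s)&=\E(\Sigma^\circ,R_1)-\frac{\beta^2}{2q}\,\E\int_0^1\big(g_1\cdots g_q-G_*^q\big)\\
&=\E(\Sigma^\circ-\Sigma_*,R_1)-\frac{\beta^2}{2q}\sum_{k=2}^q\binom qkY_k .
\end{align*}
By \eqref{eq:control}, this is at most $C(\delta+\kappa)$. Thus $\limsup_n(\delta_n'(s)-C\delta_n(s))\le C\kappa$ for every $s\in(0,1)$. Multiplying by $e^{-Cs}$ and integrating gives $\limsup\delta_n(1)=O(\kappa)$.

The value $\delta_n(1)$ does not depend on $\kappa$. Hence
\[
\liminf P_n(\beta,\Delta^{\rm pr})\ge\cS_\beta(G_*)+(\Delta^{\rm pr},G_*)\ge p_q(\beta).
\]
The probe couplings have norm at most $M\sqrt w$ per node, and $M$ does not depend on $w$. Letting $w\to0$ gives $\liminf P_n(\beta,0)\ge p_q(\beta)$.

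\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper and lower bounds give the free energy limit. For the extreme eigenvalues, note that for $\beta>0$,
\[
0\le\frac{\lambda_{\max}(H_n)}n-\frac1{\beta n}\log\tr e^{\beta H_n}\le\frac{\log2}{\beta}.
\]
So every limit point of $\lambda_{\max}/n$ lies within $(\log2)/\beta$ of $p_q(\beta)/\beta$, for every $\beta$. Both quantities therefore converge to the same limit. Reversing all signs gives the claim for $\lambda_{\min}$.
\end{proof}

\section{Loose ends. Proofs of Proposition~\ref{prop:SD} and the corollaries}\label{sec:loose}

\begin{proof}[Proof of Proposition~\ref{prop:SD}]
Let $\Sigma$ be the kernel of $\mu$. By the Nevanlinna representation,
\[
z\mapsto\Big(z-\int\frac{\mu(d\epsilon)}{z-\epsilon}\Big)^{-1}
\]
is the Cauchy transform of a symmetric probability measure with second moment $\mu(\R)$. Setting $z=i\omega$ shows that its kernel is $G[\Sigma]$.

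If $G$ has mass one, then $G^{q-1}$ has mass $2^{2-q}$. So $G\mapsto G[\Delta+\beta^2G^{q-1}]$ preserves the convex, weakly compact set of symmetric probability measures with second moment at most a suitable constant. The map is continuous, because weak convergence implies bounded pointwise convergence of kernels, and a kernel determines its measure. The Schauder-Tychonoff theorem gives a fixed point $G_*$.

For any kernel $G$ of mass one put $R=G-G_*$. By convexity of $-\log$ and of the $q$-th power,
\[
\cS_\beta(G)-\cS_\beta(G_*)+(\Delta,R)\ge\sum_\omega\Big(\omega-\frac1{\hat G_*}\Big)\hat R+(\Delta+\beta^2G_*^{q-1},R)=0 .
\]
The inequality is strict unless $R=0$. This proves minimality and uniqueness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
Only (T2) needs checking. Fix $\ell$ and distinct nodes $x,y$.

In (a) and (b), each step of a walk changes exactly one coordinate, and there are $O(1)$ possible steps for each coordinate. A coordinate in which $x$ and $y$ differ must be used, and there is at least one such coordinate. Every other coordinate is used either never or at least twice. So at most $(\ell-1)/2$ coordinates are chosen freely, and there are $O(D^{(\ell-1)/2})$ walks.

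In (c), the homomorphism $(k_0,\ldots,k_{D-1})\mapsto\sum_jk_jD^j$ from $\Z^D$ to $\Z/n\Z$ is injective on vectors with all $|k_j|<D/2$. So for $D>2q\ell$, walks of length $\ell$ are counted as in $\Z^D$, and the previous argument applies.

In (d), for large $D$ the neighborhood of $y$ of radius $\ell+1$ is a hypertree. From each node within distance $\ell$ of $y$, fewer than $q$ steps fail to increase the distance to $y$. A walk from $x$ to $y$ increases this distance at most $(\ell-1)/2$ times, with at most $qd$ choices each time.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
We sparsify by Lindeberg's method, as in~\cite{AGK}. Let $d_0\le d$ tend to infinity slowly. Keep each hyperedge independently with probability $d_0/d$, and give it the coupling $J_I/\sqrt{d_0}$. The first two moments of each coupling are unchanged. By H\"older's inequality for traces, the third derivative of $\log\tr e^{\beta H}$ in one coupling is $O(|\beta|^3)$. Replacing the couplings one at a time therefore changes $\frac1n\E\log\tr e^{\beta H}$ by $O(d_0^{-1/2})$.

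Let $\zeta d$ be the maximal codegree, so that $\zeta\to0$. The expected number of surviving cycles of length $\ell$ is at most $n\zeta(qd_0)^\ell$. Delete the hyperedges on cycles of length at most $d_0$. Also delete those meeting a node of degree larger than $d_1=d_0+d_0^{2/3}$. If $d_0$ grows slowly enough, the cycle count and Chernoff's bound show that $o(n)$ hyperedges are deleted in expectation. This changes the expected free energy per node by $o(1)$.

With probability tending to one, the remaining hypergraph is as in Corollary~\ref{cor:explicit}(d), with degree parameter $d_1$. Its Hamiltonian always has norm $O(n)$, because the terms containing a given node anticommute. Since $d_1/d_0\to1$, the claim follows by bounded convergence.
\end{proof}

\section{Open problems}\label{sec:open}
Theorem~\ref{thm:main} identifies the free energy and the extreme eigenvalues. It does not identify correlation functions. Proposition~\ref{prop:cavity} shows that the propagators of \eqref{eq:H} solve the random equation $g_1=G[\beta^2\E[g_2\cdots g_q\mid\cF]]$. If this equation has only the constant exchangeable solution, then the two-point function is also that of the SYK model. We have not proved this. Four-point functions are a further step, and on a lattice they should depend on the geometry.

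Condition (T2) forces $d=n^{o(1)}$. It therefore excludes the tensor models of~\cite{Witten,KT}, and our theorem says nothing about them or about the model of~\cite{BLM}. It would be valuable to find a deterministic criterion for dense couplings under which Lemma~\ref{lem:diagram} survives.

Finally, our argument uses compactness and gives no rate in $d$. For a fixed dimension, the lattice models of Corollary~\ref{cor:explicit} may well order at a sufficiently low temperature. Theorem~\ref{thm:main} shows that such an order changes the free energy per node by a vanishing amount as $D\to\infty$. Whether it occurs, and at what temperature, is open.

\end{document}
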